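\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\supp}{\operatorname{supp}}

\title{A Short Proof of the Restricted Eigenvalue Bound\\
for Partially-Rotated Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse linear regression, the fast rate of Lasso depends on the design
through its restricted eigenvalue (RE) constant. The main theorem of
Buhai~\cite{Buh25} concerns designs that are \emph{partially-rotated} with
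respect to a set $S$ of columns. It says that the remaining columns, however
correlated with one another, reduce the RE constants of small subsets of $S$
by at most ten percent.

We give a short, self-contained proof of this theorem, at full strength and
with explicit constants. It consists of one union bound, over averages of
signed coordinate vectors, and one second moment computation of the kind used
by Maurey and Oliveira. It needs no covering argument, no approximate
Carath\'eodory theorem, and no restricted normalized orthogonality (RNO).
Avoiding RNO also closes a gap in the original proof, since we show by example
that a partially-rotated design can fail RNO with probability one.
\end{abstract}

\section{Introduction}

Sparse linear regression asks us to learn a vector $\beta\in\R^d$ with at most
$k$ non-zero entries from a design $X\in\R^{n\times d}$ and the noisy
measurements
\[
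\bm y=X\beta+\bm w\,,\qquad \bm w\sim N(0,\sigma^2 I_n)\,.
\]
Each column of $X$ is scaled to have length $\sqrt n$, and an estimate
$\hat\beta$ is judged by its prediction error
$\frac1n\norm{X\hat\beta-X\beta}_2^2$.

\paragraph{Lasso}
Least squares with an $\ell_1$ constraint, known as the Lasso~\cite{Tib96},
has prediction error $O(\sigma^2k\log d/(\gamma n))$ with high probability,
where $\gamma$ is the restricted eigenvalue (RE) constant of the design at
$\supp(\beta)$; see~\cite{vdGB09}. In general, columns on which $\beta$
vanishes can make $\gamma$ very small. Buhai~\cite{Buh25} identified a
semirandom model, that of partially-rotated designs, in which they cannot. The
purpose of this paper is to prove that result directly from the definitions.

\paragraph{Notation}
Random objects are in boldface, logarithms are natural, and $e_1,e_2,\ldots$
are the coordinate vectors. Given $S\subseteq[d]$ with complement $S^c$, we
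write $X_S$ and $z_S$ for the columns of $X$ and the entries of $z$ with
indices in $S$, so that $Xz=X_Sz_S+X_{S^c}z_{S^c}$. We take $d\ge2$, as there
is nothing to prove for a single column.

\subsection{Main result: RE constants of partially-rotated designs}

Both of the following definitions are those used in~\cite{Buh25}.

\begin{definition}[Restricted eigenvalue constant]
For a non-empty set $T$ of column indices of an $n$-row matrix $X$, let
$\mathbb C(T)=\{z:\norm{z_{T^c}}_1\le\norm{z_T}_1\}$ and
\[
\gamma_T(X)=\min_{0\ne z\in\mathbb C(T)}
\frac{\norm{Xz}_2^2}{n\norm{z_T}_2^2}\,.
\]
\end{definition}

\begin{definition}[Partially-rotated matrix]
\label{def:rot}
We call $\bm X\in\R^{n\times d}$
\emph{$(\varepsilon,\delta)$-partially-rotated} with respect to
$S\subseteq[d]$ if each fixed $v\in\R^d$ satisfies
\begin{equation}
\label{eq:angle}
|\langle \bm X_Sv_S,\bm X_{S^c}v_{S^c}\rangle|
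\le\varepsilon\,\norm{\bm X_Sv_S}_2\,\norm{\bm X_{S^c}v_{S^c}}_2
\end{equation}
with probability at least $1-e^{-\delta n}$.
\end{definition}

We have cleared the denominators in~\eqref{eq:angle} so that it also makes
sense when one of the two vectors is zero. The basic example is a fixed matrix
whose columns outside $S$ are all multiplied by one uniformly random
orthogonal matrix. The definition itself, however, assumes neither
independence nor rotation invariance, and our proof uses neither.

The result we prove is Theorem~1.5 of~\cite{Buh25}. The unspecified constant
$C$ and failure probability $e^{-\Omega(n)}$ there become $400/c$ and
$e^{-cn/2}$ here.

\newcommand{\mainstatement}{%
Let $c>0$, and let $\bm X\in\R^{n\times d}$ have columns of norm $\sqrt n$ and
be $(0.01,c)$-partially-rotated with respect to $S\subseteq[d]$. Put
$C=400/c$. With probability at least $1-e^{-cn/2}$, the bound
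\[
\gamma_{S'}(\bm X)\ge0.9\,\gamma_{S'}(\bm X_S)
\]
holds simultaneously for all non-empty $S'\subseteq S$ with
$n\ge C|S'|\log d/\gamma_{S'}(\bm X_S)$.}

\begin{theorem}[Main result]
\label{thm:main}
\mainstatement
\end{theorem}

For a secret supported in $S$, the consequence is that Lasso attains its fast
rate with $\gamma=\gamma_{\supp(\beta)}(\bm X_S)$; see Corollary~1.6
of~\cite{Buh25}.

\subsection{Our approach: a comparison inequality}

We obtain the theorem by comparing the quadratic forms of $\bm X$ and
$\bm X_S$ on all of $\R^d$. The comparison does not involve $S'$, so a single
event serves every subset.

\newcommand{\compstatement}{%
Let $0\le\varepsilon\le1$, and let $\bm X\in\R^{n\times d}$ have columns of
norm $\sqrt n$ and be $(\varepsilon,\delta)$-partially-rotated with respect to
$S\subseteq[d]$. For each integer $m\ge1$, with probability at least
$1-(2d)^me^{-\delta n}$,
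\[
\norm{\bm Xz}_2^2\ge(1-\varepsilon^2)\norm{\bm X_Sz_S}_2^2
-\frac nm\norm z_1^2\qquad\text{for all }z\in\R^d\,.
\]}

\begin{proposition}[Partial rotation implies comparison]
\label{prop:comp}
\compstatement
\end{proposition}

\subsection{Discussion: the original proof}
\label{sec:discussion}

The only earlier argument for Theorem~\ref{thm:main} that we know is the one
in~\cite{Buh25}. It is built around $(s,S,\varepsilon)$-\emph{restricted
normalized orthogonality} (RNO), the property that~\eqref{eq:angle} holds at
once for all $v$ with at most $s$ non-zero entries in each of $S$ and $S^c$.
There are four stages:
\begin{enumerate}
\item RNO is derived from partial rotation by covering the unit balls of pairs
of column spans, with union bounds over the covers and over the supports.
\item A sparsification lemma is derived from the approximate Carath\'eodory
theorem.
\item The two blocks of a vector are sparsified separately, RNO is applied,
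and the approximation errors are carried through to an RE bound.
\item A further union bound is taken over $S'$.
\end{enumerate}
Our proof has no counterpart to the covers, the approximation errors, or the
union bound over $S'$. What it retains is the sampling computation that lies
behind the approximate Carath\'eodory theorem, which we carry out in full.

The first stage also has a gap in the generality of Definition~\ref{def:rot}.
Its covers are expressed in orthonormal bases of \emph{random} subspaces. A
fixed point of a cover therefore corresponds to a coefficient vector that may
depend on $\bm X$, whereas the definition speaks only of fixed coefficient
vectors. This is harmless when $\bm X_S$ and $\bm X_{S^c}$ have deterministic
Gram matrices, as in the basic example. In general, the statement in question
(Lemma~1.11 of~\cite{Buh25}) is false, as we show in Appendix~\ref{sec:counter}.
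The theorem itself needs no change.

\subsection{Related work}

The sampling we use is Maurey's empirical method~\cite{Pis81}, and the idea
of bringing it to this problem is Buhai's. Averaging a quadratic inequality
over Maurey's sample is the idea of Oliveira's transfer
principle~\cite[Lemma~5.1]{Oli13}, which strengthens a reduction of Rudelson
and Zhou~\cite{RZ13}. Our second moment computation is the one used for that
principle and by Lecu\'e and Mendelson~\cite[Lemma~2.7]{LM17}. Both lemmas are
mentioned in~\cite{Buh25}. They assume an inequality on \emph{all} sparse
vectors, which for our two quadratic forms can fail
(Appendix~\ref{sec:counter}).

It is also classical that the sample has few possible values. This is how
Maurey's method bounds covering numbers~\cite[Corollary~0.0.4]{Ver18}. It also
underlies Nesterov's probabilistic analysis~\cite{Nes03} of quadratic
minimization over a grid in the simplex, a method of Bomze and de
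Klerk~\cite{BdK02}; see~\cite{dKLS15} for an account. Our contribution is the
observation that partial rotation is needed only at these finitely many
values, after which averaging gives the whole theorem.

\subsection{Organization}

Section~\ref{sec:tech} explains the idea. The complete proof is in
Sections~\ref{sec:comp} and~\ref{sec:main}, which establish
Proposition~\ref{prop:comp} and Theorem~\ref{thm:main} respectively. Neither
depends on the appendix.

\section{Techniques}
\label{sec:tech}

For a fixed vector $v$, partial rotation says that the columns outside $S$ are
very unlikely to cancel those in $S$: with probability at least
$1-e^{-\delta n}$,
\begin{equation}
\label{eq:nocancel}
\norm{\bm Xv}_2^2\ge(1-\varepsilon^2)\norm{\bm X_Sv_S}_2^2\,.
\end{equation}
We can afford to require this of $e^{\delta n/2}$ vectors, provided that we
choose them before seeing $\bm X$.

\paragraph{Choosing the vectors}
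We choose the averages of $m$ signed coordinate vectors. There are at most
$(2d)^m$ of them, so $m$ can be of order $\delta n/\log d$.

\paragraph{Averaging}
Every $z$ with $\norm z_1=1$ is the mean of a random vector of this form. When
we take expectations in~\eqref{eq:nocancel}, each side becomes its value at
$z$ plus a variance. The variance on the right works in our favor, and the one
on the left is at most $n/m$. On $\mathbb C(S')$ this costs $4|S'|/m$ in the
RE constant, which is small compared with $\gamma_{S'}(\bm X_S)$ in the regime
of the theorem.

\section{Proof that partial rotation implies comparison}
\label{sec:comp}

\begin{proposition*}[Restatement of Proposition~\ref{prop:comp}]
\compstatement
\end{proposition*}

\begin{proof}
Let $G$ be the set of averages $\frac1m(u_1+\dots+u_m)$ with all
$u_i\in\{\pm e_1,\dots,\pm e_d\}$. This set is deterministic and
$|G|\le(2d)^m$. So, with probability at least $1-(2d)^me^{-\delta n}$,
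inequality~\eqref{eq:angle} holds for all $v\in G$. Fix such a realization
$X$. For $v\in G$, writing $a=\norm{X_Sv_S}_2$ and
$b=\norm{X_{S^c}v_{S^c}}_2$, we have
\begin{equation}
\label{eq:grid}
\norm{Xv}_2^2\ge a^2-2\varepsilon ab+b^2
=(1-\varepsilon^2)a^2+(b-\varepsilon a)^2
\ge(1-\varepsilon^2)\norm{X_Sv_S}_2^2\,.
\end{equation}

By homogeneity, it is enough to consider $z$ with $\norm z_1=1$. Draw
$\bm u_1,\dots,\bm u_m$ independently, each equal to
$\operatorname{sign}(z_j)e_j$ with probability $|z_j|$, and let $\bm v\in G$
be their average. Then $\E\bm v=\E\bm u_i=z$, and
$\E\langle X\bm u_i,X\bm u_{i'}\rangle$ equals $n$ if $i=i'$ and
$\norm{Xz}_2^2$ otherwise. By Jensen's inequality and then~\eqref{eq:grid},
\[
(1-\varepsilon^2)\norm{X_Sz_S}_2^2
\le(1-\varepsilon^2)\,\E\norm{X_S\bm v_S}_2^2
\le\E\norm{X\bm v}_2^2
=\frac{m-1}{m}\norm{Xz}_2^2+\frac nm
\le\norm{Xz}_2^2+\frac nm\,.\qedhere
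\]
\end{proof}

\section{Proof of main result}
\label{sec:main}

\begin{theorem*}[Restatement of Theorem~\ref{thm:main}]
\mainstatement
\end{theorem*}

\begin{proof}
Let $t=cn/(4\log d)$, so that the condition on $S'$ reads
$\gamma_{S'}(\bm X_S)\ge100|S'|/t$. Testing on a coordinate vector shows that
$\gamma_{S'}(\bm X_S)\le1$, so no set qualifies if $t<1$. Otherwise let
$m=\lfloor t\rfloor\ge t/2$. Since $(2d)^m\le d^{2t}=e^{cn/2}$, the inequality
of Proposition~\ref{prop:comp} holds, with $\varepsilon=0.01$, with
probability at least $1-e^{-cn/2}$. Fix a realization $X$ for which it does.

Take any qualifying $S'$ and any $z\in\mathbb C(S')$, and write
$\gamma=\gamma_{S'}(X_S)$. Deleting the coordinates outside $S$ preserves the
cone condition, so $\norm{X_Sz_S}_2^2\ge\gamma n\norm{z_{S'}}_2^2$. Also
$\norm z_1^2\le4\norm{z_{S'}}_1^2\le4|S'|\norm{z_{S'}}_2^2$. Therefore
\[
\frac1n\norm{Xz}_2^2
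\ge\Bigl(0.9999\,\gamma-\frac{4|S'|}{m}\Bigr)\norm{z_{S'}}_2^2
\ge0.9\,\gamma\,\norm{z_{S'}}_2^2\,,
\]
because $4|S'|/m\le8|S'|/t\le0.08\,\gamma$.
\end{proof}

\appendix

\section{Counterexample to RNO under partial rotation}
\label{sec:counter}

Here we justify the claim made in Section~\ref{sec:discussion}. We plant a
linear dependence between the two blocks, with random coefficients that no
fixed vector is likely to match.

\begin{proposition}
For every $n\ge3$, $\varepsilon\in(0,1)$, and $\delta>0$, there is a matrix
$\bm X\in\R^{n\times4}$ with columns of norm $\sqrt n$ that is
$(\varepsilon,\delta)$-partially-rotated with respect to $S=\{1,2,3\}$, and
whose fourth column always lies in the span of the first three.
\end{proposition}

\begin{proof}
Let $P$ be a finite set of at least $e^{\delta n}$ unit vectors in
$\operatorname{span}(e_1,e_2)\subset\R^n$. Choose $\eta>0$ so small that
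distinct points of $P$ are at distance at least $2\eta/\varepsilon$. For
$\bm p$ uniform in $P$, set
\[
\bm X=\sqrt n\,\Bigl[\,e_1,\ \ e_2,\ \
\frac{\bm p+\eta e_3}{\sqrt{1+\eta^2}},\ \ e_3\,\Bigr]\,.
\]
The claims about the norms and the span are immediate.

To check partial rotation, fix $v\in\R^4$. If $v_3=0$ or $v_4=0$, the left
side of~\eqref{eq:angle} is zero. Otherwise $\bm X_{S^c}v_{S^c}$ is a non-zero
multiple of $e_3$, and $\bm X_Sv_S$ is a non-zero multiple of
$\bm p-q+\eta e_3$, where $q=-\sqrt{1+\eta^2}\,(v_1e_1+v_2e_2)/v_3$ is
deterministic. The cosine of the angle between them has absolute value
\[
\frac{\eta}{\sqrt{\norm{\bm p-q}_2^2+\eta^2}}\,,
\]
which exceeds $\varepsilon$ only if $\norm{\bm p-q}_2<\eta/\varepsilon$. At
most one point of $P$ is this close to $q$, so~\eqref{eq:angle} fails with
probability at most $1/|P|\le e^{-\delta n}$.
\end{proof}

Every realization $X$ of this matrix admits a $z\in\R^4$ with
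$X_Sz_S=-X_{S^c}z_{S^c}\ne0$. Hence $(3,S,\varepsilon')$-RNO fails for every
$\varepsilon'<1$. Taking $\varepsilon=0.01$, $\delta=1$, and $n\to\infty$
contradicts Lemma~1.11 of~\cite{Buh25}, which would give $(3,S,0.02)$-RNO with
probability tending to one. The same $z$ has $Xz=0$ and
violates~\eqref{eq:nocancel}. Thus the $\ell_1$ term in
Proposition~\ref{prop:comp} cannot be dropped, even for vectors with only four
non-zero entries.

\end{document}
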